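# Ackermannian Lower Bounds for Window Invariants of Parametric Systems with Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The verification method of Bozga, Iosif and Sifakis uses two kinds of invariants. All traps of a parametric system are captured by one formula, whereas Ashcroft invariants are obtained one *window* at a time, by exploring a fixed group of components in a free environment. We ask whether all windows can be captured at once. We extend windows to broadcast interactions and study *priority systems*, in which a user moves after testing a controller and all users of smaller index. For each such system, windows of some finite width define the reachable states exactly. We prove that no primitive recursive function of the size of the system bounds this width, or the length of the shortest WS1S formula for the resulting invariant. Moreover, it is Ackermann-hard to tell whether adding one rule to a priority system changes its window invariants, and whether all its instances can always return to their initial state. The order is essential: if users test all other users instead, the width has a primitive recursive bound.

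## 1 Introduction

A parametric system describes one finite network for each number of components. Its verification is undecidable in general [2]. Two common responses are to prove a *cut-off*, which reduces a property to finitely many instances [10], and to synthesize an invariant that holds in all instances.

Bozga, Iosif and Sifakis [5] synthesize invariants from a logical description of the interactions. Their main invariant is a formula of the weak monadic logic of one successor (WS1S) that accounts for every trap of every instance. When it is too weak, they add Ashcroft invariants [3] computed from *windows*. One chooses a few components, erases the other participants from the interactions, and enumerates the reachable states of the resulting finite system. The choice of the window is left to the user of the method.

Later work captures other families of invariants all at once: 1-invariants [4], inductive formulae with a bounded number of clauses [11], and the invariants of a regular abstraction framework [7]. Each construction yields an automaton of elementary size. It is natural to ask for the same treatment of windows: *can the conjunction of all window invariants be written as one formula, and how large must that formula be?*

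For unrestricted systems the answer is negative for a simple reason. A window may contain a whole instance, so the conjunction is the set of reachable states, which need not be regular. We therefore consider a class in which windows behave as well as one could hope. In a *priority system*, a controller and an ordered sequence of identical users move one at a time. Each move is guarded by a universal test, and a user tests only the controller and the users of smaller index. This is an ordered variant of the conjunctive guards of Emerson and Kahlon [10]. Here every regular safety property is decided by small windows, and one universal formula is equivalent to all windows together. What remains is to find its size.

The closest quantitative results concern unordered components. Colcombet, Fijalkow and Ohlmann [6] study *sequential flows*, in which, as here, a run remains a run when some components are deleted from it. Gimbert, Mascle and Totzke [12] show that a bounded sequential flow has at most exponential value. Completeness of bounded views by well-quasi-ordering appears in [1]. Ackermannian lower bounds are known for lossy counter machines and broadcast protocols [19, 18], but there safety itself is hard. Those reductions cannot apply to priority systems, where mutual exclusion is decided by the instance with two users.

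***Our Contribution.*** We prove the following.

1. For priority systems, the width beyond which windows add nothing grows at least at an Ackermannian rate (Theorem 1). There is also no primitive recursive bound on the size of a WS1S formula for all windows, or on the width needed in the presence of the trap invariant (Corollary 1).
2. For priority systems, comparing window invariants and checking that the initial state is a home state are Ackermann-hard (Theorem 2).
3. If the guards range over all other users, the width has a primitive recursive bound (Proposition 1).

The difficulty is that a universal guard cannot check that a user exists. Any step that asks one user to act may therefore be taken with no user acting. We exclude such steps by counting: if $N$ users must each act in a round of exactly $N$ steps, no step can be wasted. These users then form a reliable memory, which counts the steps of a much longer round. Detecting faults by an exact budget is an idea used in [19]. Building each level of the Ackermann hierarchy by iterating an *amplifier* follows the lower bounds for Petri net reachability [8, 9, 14, 15]. Theorem 2 is analogous to the result of Mayr and Meyer on containment of finite reachability sets [16].

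***Running Example.*** An arbiter is *open* or *closed*, and each user is idle ($i$), requesting ($r$) or executing ($e$). While the arbiter is open, idle users may request. It may close at any time. While it is closed, a requesting user may execute if all users of smaller index are idle, and an executing user may become idle. The arbiter may reopen when nobody executes.

The reachable words of user states are $\{i,r\}^*$ when the arbiter is open, and $\{i,r\}^*\cup i^*e\{i,r\}^*$ when it is closed. They are characterized by three forbidden patterns: $e$ when open, and $re$ and $ee$, at any distance, when closed. Windows with two users thus give the exact invariant.

## 2 Priority Systems

A *priority system* $S$ has a finite set $C$ of controller states, a finite set $Q$ of user states, initial states $c_0\in C$ and $q_0\in Q$, and finitely many rules. A *configuration* is a pair $(c,u)\in C\times Q^*$. Each rule has a guard $G\subseteq Q$ and is of one of two kinds:

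- a *controller rule* $(c,G,c')$ allows $(c,u)\to(c',u)$ if $u\in G^*$;
- a *user rule* $(c,G,s,s')$, with $s\ne s'$, allows $(c,usv)\to(c,us'v)$ if $u\in G^*$.

The size $|S|$ is the number of states and rules. We write $\mathit{Reach}(S)$ for the set of configurations reachable from $(c_0,q_0^n)$, for some $n\ge0$.

*Remark.* These are component-based systems in the sense of [5]. Take one component type for the controller, with a port $\rho$ for each rule $\rho$. For a user rule, this port labels a self-loop. Only the instance of least index is used. For each $q\in Q$, take a two-state type that records whether the user is in $q$, with ports $\mathit{on}_q$, $\mathit{off}_q$ and a self-loop $\mathit{not}_q$ on its off state. The user rule $\rho=(c,G,s,s')$ becomes
$$\exists z\,\exists x\,.\ \mathit{inf}(z)\wedge\rho(z)\wedge \mathit{off}_s(x)\wedge \mathit{on}_{s'}(x)\wedge\bigwedge_{q\notin G}\forall y\,.\ y<x\to \mathit{not}_q(y).$$
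A controller rule has no $x$ and an unrestricted $y$. An interaction may use two ports of one type at different indices, which [5] excludes only to simplify the presentation. ■

### 2.1 Windows and Their Cut-off

A *window of width $k$* consists of the controller and $k$ users. Its *view* is obtained by erasing from each interaction the ports of the components outside the window. This is defined in [5] for interactions without broadcasts, and we apply the same erasure to broadcasts.

In a view, the move of an outside user changes no state, and all guards range over the users in the window. Hence the view has the same reachable states as the instance with $k$ users, wherever the window is placed. If $\Phi_k$ describes these states, the associated Ashcroft invariant is $\forall x_1<\dots<x_k\,.\,\Phi_k(x_1,\dots,x_k)$.

Write $v\sqsubseteq u$ if $v$ is obtained from $u$ by deleting letters. The conjunction of the invariants of all windows of width at most $k$ defines the set
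$$\mathit{AI}_k(S)=\{(c,u)\mid (c,v)\in \mathit{Reach}(S)\text{ for all }v\sqsubseteq u\text{ with }|v|\le k\}.$$
An *obstruction* is an unreachable configuration $(c,u)$ such that $(c,v)$ is reachable for every proper subword $v$ of $u$. The next two lemmas use standard arguments (compare [1, 10]).

**Lemma 1.** *If $(c,u)$ is reachable and $v\sqsubseteq u$, then $(c,v)$ is reachable. There are finitely many obstructions, and $\mathit{AI}_k(S)=\mathit{Reach}(S)$ if and only if each of them has at most $k$ users.*

*Proof.* Delete some users and their moves from a run. All remaining guards still hold, which proves the first claim and gives $\mathit{Reach}(S)\subseteq \mathit{AI}_k(S)$. The obstructions with a given controller state form an antichain for $\sqsubseteq$, which is finite by Higman's lemma [13]. An obstruction with more than $k$ users lies in $\mathit{AI}_k(S)\setminus \mathit{Reach}(S)$. If there is none, every unreachable configuration contains an obstruction with at most $k$ users, and so lies outside $\mathit{AI}_k(S)$. ∎

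The *window cut-off* $\mathrm{cut}(S)$ is the least $k$ such that $\mathit{AI}_k(S)=\mathit{Reach}(S)$. It is $2$ in the running example.

**Lemma 2.** *Let $B$ be a set of configurations such that, for each $c$, the language $\{u\mid(c,u)\in B\}$ has a nondeterministic automaton with at most $m$ states. Then $B$ meets $\mathit{AI}_m(S)$ if and only if it meets $\mathit{Reach}(S)$. In particular, if $B$ is the complement of $\mathit{Reach}(S)$, then $\mathrm{cut}(S)\le m$.*

*Proof.* Let $(c,u)\in B\cap \mathit{AI}_m(S)$. Removing the cycles from an accepting run on $u$ gives $v\sqsubseteq u$ with $|v|<m$ and $(c,v)\in B$. By the definition of $\mathit{AI}_m(S)$, this configuration is reachable. The converse follows from Lemma 1. ∎

Thus a single safety property needs windows no wider than its automaton.

## 3 A Lower Bound on the Cut-off

Define
$$A_0(N)=2N,\qquad A_{d+1}(N)=A_d^{N}(1),$$
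where the exponent denotes iteration. Then $A_1(N)=2^N$, and $A_2$ is a tower of exponentials. The function $\mathrm{Ack}(d)=A_d(d)$ eventually exceeds every primitive recursive function.

We describe the construction in a small language of programs on words, and translate it to priority systems at the end.

### 3.1 Programs and Sweeps

A *program* over a finite alphabet $\Sigma$ is a finite graph, whose vertices are *locations* and whose edges carry instructions. Below, $f,b,g$ are partial functions from $\Sigma$ to $\Sigma$, extended letterwise to words. A step is possible only if all the required values are defined.

- The instruction $\mathsf{all}(f)$ replaces the current word $u$ by $f(u)$.
- The instruction $\mathsf{pick}(f,b,g)$ either replaces $uav$ by $f(u)\,b(a)\,g(v)$, for a letter $a$ called the *pivot*, or replaces $uv$ by $f(u)\,g(v)$. The factorization is chosen nondeterministically.

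A $\mathsf{pick}$ step without a pivot is *void*. A run is *proper* if it has no void step. An instruction *ignores* a letter if $f$ and $g$ fix that letter and $b$ is undefined on it.

A program may also have *query locations*. Such a location $\ell$ has no outgoing instruction. It receives an answer $a\in\{0,1\}$ and continues at a location $\mathit{next}(\ell,a)$. The *oracle of period $N$* answers $1$ to the $t$-th query if and only if $N$ divides $t$.

We first use queries to exclude void steps. Fix an alphabet $\Sigma$, possibly empty, and a finite set $Z$ of *contents*, which may include a special element $\triangleright$. Consider two kinds of letters:

- a *block letter* holds an element of $\Sigma$, and is active or inactive;
- a *separator* holds an element of $Z$.

In addition, every letter is seen or unseen. An *array with $m$ cells* is a word $B_1\sigma_1\cdots B_m\sigma_m$, where each *block* $B_j$ is a word of block letters and each $\sigma_j$ is a separator. Its *contents* are the word of $Z^m$ held by the separators.

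Let $\tau$ be a length-preserving relation on $Z^*$, given by an automaton over $Z\times Z$ with one initial state. The program fragment $\mathsf{sweep}(\tau)$ keeps a state $p$ of this automaton in its location and works as follows.

1. Make all letters unseen, using $\mathsf{all}$, and let $p$ be the initial state.
2. Choose a transition from $p$ to some $p'$, labelled $(z,z')$. Set $p:=p'$ and execute $\mathsf{pick}(f,b,g)$, where:
   - $b$ is defined only on the unseen separator holding $z$, and maps it to the seen separator holding $z'$;
   - $f$ fixes seen letters and is undefined on unseen separators; it makes an unseen block letter seen, and makes it active if $z'=\triangleright$ and inactive otherwise;
   - $g$ is the identity.
3. Make a query. On answer $0$, return to step 2. On answer $1$, block unless $p$ is final, check with $\mathsf{all}$ that every letter is seen, and leave the fragment.

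A run that enters and leaves the fragment is called a *traversal*.

**Lemma 3.** *Apply $\mathsf{sweep}(\tau)$ to an array with $m$ cells and contents $x$.*

1. *Whatever the answers, a proper traversal replaces $x$ by some $x'$ with $(x,x')\in\tau$. It preserves the $\Sigma$-components, and leaves active exactly the blocks whose separator now holds $\triangleright$.*
2. *Suppose that the first $N$ answers are $0^{N-1}1$. If $m>N$, there is no traversal. If $m=N$, every traversal is proper, and every $x'$ with $(x,x')\in\tau$ is produced by some traversal.*

*Proof.* (1) Since $f$ is undefined on unseen separators, a pivot is always the leftmost unseen separator. So the $j$-th iteration rewrites $\sigma_j$, and the unseen letters to its left are those of $B_j$. The final check forces $m$ iterations. The chosen transitions form an accepting run on $(x,x')$.

(2) A traversal has exactly $N$ iterations. An iteration with a pivot makes one separator seen, and a void one makes none. All $m$ separators must be seen at the end. Hence $m\le N$, and no iteration is void if $m=N$. Conversely, for $m=N$, following an accepting run on $(x,x')$ gives a traversal. ∎

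### 3.2 Amplifying the Period

A *routine* is a program with an entry location $\mathit{in}$ and two exit locations $\mathit{out}_0,\mathit{out}_1$ without successors. A *call* is a run from the entry to an exit. It transforms a pair $(u,t)$, consisting of the current word and the number of queries made so far. Calls are *consecutive* if each starts with the pair left by the previous one.

**Definition 1.** A routine *amplifies by* a function $F$ on the positive integers if, for each $N\ge1$, there is a word $w_N$ with the following property. With the oracle of period $N$, every finite sequence of consecutive calls from $(w_N,0)$:

1. can be extended by one more call,
2. contains no void step, and
3. has its $i$-th call end in $\mathit{out}_1$ if and only if $F(N)$ divides $i$.

Nothing is required on other words, or of runs that block before an exit.

*Example 1.* The routine $P_0$ has alphabet $\{0,1\}$. The instruction $\mathsf{all}(0\mapsto1)$ leads from $\mathit{in}$ to $\mathit{out}_0$. The instruction $\mathsf{all}(1\mapsto0)$ leads from $\mathit{in}$ to a query location $\ell$, with $\mathit{next}(\ell,a)=\mathit{out}_a$. On the one-letter word $w_N=0$, every second call makes a query. Hence $P_0$ amplifies by $A_0$. ■

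From a routine $P$ over $\Sigma$ we now build a routine $P^+$ that runs a copy of $P$ in each block of an array. The copy in block $j-1$ answers the queries of the copy in block $j$. The oracle of $P^+$ itself is used only to pass control between blocks.

The contents are $\circ$ (idle), $\triangleright$ (running) and the query locations of $P$ (suspended at that location). The routine $P^+$ contains the locations and edges of $P$. The instructions on these edges act on the $\Sigma$-component of active block letters and ignore all other letters. The former query locations and exits become ordinary locations. We add a new entry $\mathit{in}^+$, new exits $\mathit{out}_0^+,\mathit{out}_1^+$, and the sweeps below, for each query location $\ell$ of $P$ and each $a\in\{0,1\}$. In each relation, $x$ and $y$ range over $Z^*$.

| | from | relation of the sweep | to |
|---|---|---|---|
| (a) | $\mathit{in}^+$ | $x\circ\ \mapsto\ x\,\triangleright$ | $\mathit{in}$ |
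| (b) | $\ell$ | $x\circ\triangleright\,y\ \mapsto\ x\triangleright\ell\,y$ | $\mathit{in}$ |
| (c) | $\ell$ | $\triangleright\,y\ \mapsto\ \triangleright\,y$ | $\mathit{next}(\ell,1)$ |
| (d) | $\mathit{out}_a$ | $x\triangleright\ell\,y\ \mapsto\ x\circ\triangleright\,y$ | $\mathit{next}(\ell,a)$ |
| (e) | $\mathit{out}_a$ | $x\,\triangleright\ \mapsto\ x\,\circ$ | $\mathit{out}_a^+$ |

**Lemma 4.** *If $P$ amplifies by $F$, then $P^+$ amplifies by $N\mapsto F^N(1)$.*

*Proof.* Fix $N$ and put $n_j=F^j(1)$. Start from an array with $N$ cells and contents $\circ^N$, whose $j$-th block holds the word $w_{n_{j-1}}$ given by Definition 1 for $P$.

Only the sweeps of the table query the oracle, and a traversal ends after the first answer $1$. So each sweep starts after a multiple of $N$ queries. By Lemma 3, every traversal is proper and performs the rewriting in the table, and every applicable rewriting can be performed.

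We define *stages* by induction on $j$. Blocks $1,\dots,j$ are at stage $i$ if there is a pair $(u,t)$ such that:

- block $j$ holds $u$;
- $(u,t)$ results from $(w_{n_{j-1}},0)$ by $i$ consecutive calls of $P$ with period $n_{j-1}$;
- blocks $1,\dots,j-1$ are at stage $t$, a condition that is vacuous for $j=1$.

Initially, blocks $1,\dots,N$ are at stage $0$.

Consider a state of $P^+$ at location $\mathit{in}$, after a multiple of $N$ queries, in which only block $j$ is active and the contents are $\circ^{j-1}\triangleright y$, for a word $y$ of query locations. A *$j$-call* is a run from this state up to the first visit of $\mathit{out}_0$ or $\mathit{out}_1$ with $\triangleright$ in cell $j$.

*Claim.* If blocks $1,\dots,j$ are at stage $i-1$, then a $j$-call exists. Every $j$-call is proper, restores the contents, preserves the words held by the later blocks, and brings blocks $1,\dots,j$ to stage $i$. It ends in $\mathit{out}_1$ if and only if $n_j$ divides $i$.

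We use induction on $j$. Let $(u,t)$ witness the stage. While $\triangleright$ is in cell $j$, the instructions of $P$ act on block $j$ alone. Since a pivot must be active, a step is void on the array exactly when it is void on that block. Suppose the run reaches a former query location $\ell$, with blocks $1,\dots,j-1$ at stage $t'$. At the first such moment, $t'=t$.

- If $j=1$, only sweep (c) applies. It supplies the answer $1$, as does the oracle of period $n_0=1$.
- If $j>1$, only sweep (b) applies. It saves $\ell$ in cell $j$ and starts a $(j-1)$-call, which must be completed before $\triangleright$ can return to cell $j$. By induction, such a call exists. Each one is proper, brings blocks $1,\dots,j-1$ to stage $t'+1$, and ends in $\mathit{out}_a$, where $a=1$ if and only if $n_{j-1}$ divides $t'+1$. Then only sweep (d) for the saved $\ell$ applies. It reactivates block $j$, whose word is unchanged, and resumes at $\mathit{next}(\ell,a)$.

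In both cases the query is answered as by the oracle of period $n_{j-1}$. Erasing these excursions therefore turns a $j$-call into a call of $P$ from $(u,t)$, and every such call of $P$ arises in this way. Since $F(n_{j-1})=n_j$, the claim follows from Definition 1.

Finally, a call of $P^+$ consists of sweep (a), an $N$-call and sweep (e). The lemma follows from the claim for $j=N$, by induction on the number of calls. ∎

Put $P_{d+1}=P_d^+$. Then $P_d$ amplifies by $A_d$.

Suppose $P$ has $q$ query locations. The table has $4q+3$ sweeps, each given by an automaton with at most three states. So $P^+$ has at most $12q+9$ query locations, $O(q^2)$ more locations and edges than $P$, and $4|\Sigma|+2(q+2)$ letters. Hence $P_d$ has $2^{O(d)}$ locations, edges and letters.

### 3.3 From Programs to Priority Systems

A *closed* program has no query locations. It has two distinguished locations $\mathit{start}$ and $\mathit{stop}$, the latter without successors. A run from $\mathit{start}$ to $\mathit{stop}$ is *accepting*, and the program *accepts* the words on which it has such a run.

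Let $d,N\ge1$ and let $T$ be a Turing machine, run on the empty input. Encode its configurations on $m$ cells as words of length $m$, and let $Z$ be their alphabet together with a new symbol $\square$. Three length-preserving regular relations describe $T$:

- $\tau_{\rm init}$ maps $\square^m$ to the initial configuration;
- $\tau_{\rm step}$ performs one step that stays within the $m$ cells;
- $\tau_{\rm acc}$ is the identity on accepting configurations.

The closed program $\Pi(d,N,T)$ executes $\mathsf{sweep}(\tau_{\rm init})$, then $\mathsf{sweep}(\tau_{\rm step})$ any number of times, and finally $\mathsf{sweep}(\tau_{\rm acc})$. These sweeps have no block letters, and we call their separators *tape letters*. Each of their queries is replaced by a call to a copy of $P_d$, whose exit gives the answer. The queries of these copies are answered with period $N$, by one counter modulo $N$ kept in the location.

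The alphabet is the disjoint union of the tape letters and the letters of $P_d$. The three sweeps ignore the letters of $P_d$, and the copies of $P_d$ ignore the tape letters.

Let $M=A_d(N)$, let $w$ be the word $w_N$ of Definition 1 for $P_d$, and let $v_m=w\,\square^m$, with the tape letters unseen.

**Lemma 5.** *The program $\Pi(d,N,T)$ has the following properties.*

1. *If it has a proper accepting run on some word, then $T$ accepts.*
2. *Every accepting run on $v_M$ is proper, and one exists if $T$ accepts within $M$ cells.*
3. *It does not accept $v_{M+1}$.*

*Proof.* The tape letters of any word form an array with empty blocks, and the copies of $P_d$ do not change them. By Lemma 3(1), a proper accepting run therefore traces an accepting computation of $T$, whatever answers the calls return. This proves (1).

On $v_m$, the calls to $P_d$ are consecutive calls from $(w,0)$ with period $N$. So a further call is always possible, all calls are proper, and they answer as the oracle of period $M$. In particular, each traversal of one of the three sweeps receives the answers $0^{M-1}1$. Points (2) and (3) follow from Lemma 3(2). ∎

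We translate a closed program $\Pi$ over $\Sigma$ into a priority system $S(\Pi)$. Each user stores a working letter and a permanent copy of its input letter. Let $\hat\Sigma=\Sigma\times\Sigma$, on which the functions of $\Pi$ act through the first component. Let $D=\{(a,a)\mid a\in\Sigma\}$, and let $\hat v\in D^*$ be the word corresponding to $v\in\Sigma^*$. The user states are $q_0$, the elements of $\hat\Sigma$, and the *marked* states $\hat\Sigma\times\{\mathsf L,\mathsf R\}$.

The controller states are the locations of $\Pi$, two states $e^1,e^2$ for each edge $e$, and three states $\mathit{load}$, $\mathit{clean}$, $\mathit{done}$. Treat $\mathsf{all}(f)$ as $\mathsf{pick}(f,\emptyset,f)$, where $\emptyset$ is the empty function. An edge $e$ from $\ell$ to $\ell'$, labelled $\mathsf{pick}(f,b,g)$, gives the following rules.

- The controller may move from $\ell$ to $e^1$.
- In $e^1$, a user in state $s\in\hat\Sigma$ may move to $(f(s),\mathsf L)$ or to $(b(s),\mathsf R)$ if all smaller users are marked $\mathsf L$. It may move to $(g(s),\mathsf R)$ if all smaller users are marked.
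- The controller may move from $e^1$ to $e^2$ if all users are marked.
- In $e^2$, a user may drop its mark. The controller may move to $\ell'$ if all users are in $\hat\Sigma$.

The initial controller state is $\mathit{load}$. There, a user may move from $q_0$ to any state of $D$, and the controller may move to $\mathit{start}$ if all users are in $D$.

From $\mathit{stop}$, the controller may move to $\mathit{clean}$. There, a user with input letter $a$, marked or not, may move to $(a,a)$. The controller may move on to $\mathit{done}$ if all users are in $D$.

**Lemma 6.** *From a configuration $(\ell,u)$, with $\ell$ a location other than $\mathit{stop}$ and $u\in\hat\Sigma^*$, the runs of $S(\Pi)$ up to the next visit of a location realize exactly the steps of $\Pi$. Consequently, $(\mathit{done},u)$ is reachable if and only if $u=\hat v$ for a word $v$ accepted by $\Pi$.*

*Proof.* In $e^1$, every user moves exactly once, in increasing order of indices. After the first mark $\mathsf R$, only $g$ can be applied. The possible sequences of functions are therefore $f\cdots f\,b\,g\cdots g$ and $f\cdots f\,g\cdots g$, which are the steps of the instruction. The state $e^2$ only removes the marks. For the second claim, $\mathit{load}$ chooses an arbitrary input word and $\mathit{clean}$ restores it. ∎

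We can now state the main result.

**Theorem 1.** *For all $d,N\ge1$ there is a priority system $S$, with $2^{O(d)}$ user states and of size $N\cdot2^{O(d)}$, such that $\mathrm{cut}(S)>A_d(N)$.*

*Proof.* Let $T$ be a fixed machine that accepts immediately, and let $S=S(\Pi(d,N,T))$. The size bounds follow from those of $P_d$. By Lemmas 5 and 6, $(\mathit{done},\hat v_M)$ is reachable and $(\mathit{done},\hat v_{M+1})$ is not. So there is an obstruction $(\mathit{done},u)$ with $u\sqsubseteq\hat v_{M+1}$. By Lemma 1, $u$ is not a subword of $\hat v_M$. Thus $u$ contains all $M+1$ tape letters, and $\mathrm{cut}(S)\ge M+1$. ∎

**Corollary 1.** *Over priority systems $S$, no primitive recursive function of $|S|$ bounds any of the following:*

1. *the window cut-off;*
2. *the length of the shortest WS1S formula defining the conjunction of all window invariants;*
3. *the least $k$ such that every configuration of $\mathit{AI}_k(S)$ that satisfies the trap invariant is reachable.*

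*Proof.* For (1), take $N=d$ in Theorem 1. For (2), the conjunction is $\mathit{Reach}(S)$. The translation from WS1S to automata is primitive recursive. Applied to the negated formula, it would give a bound on $\mathrm{cut}(S)$, by Lemma 2. For (3), the trap invariant has a WS1S formula of primitive recursive length [5, Theorem 2], and $\mathit{AI}_k(S)$ has one of length primitive recursive in $k$ and $|S|$. A bound on $k$ would contradict (2). ∎

The argument for (3) applies equally to any other regular invariant with automata of primitive recursive size.

## 4 Comparing Invariants

The large obstructions also affect questions that do not mention the cut-off. A problem is *Ackermann-hard* if every problem decidable in time $\mathrm{Ack}(p(n))$, for a primitive recursive $p$, reduces to it by a primitive recursive many-one reduction. Such a problem has no primitive recursive algorithm [17].

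The reduction must deal with all input words, including those on which $P_d$ does not count correctly. We use the fact that a program can insist on a void step, although it cannot insist on a proper one.

Given a closed program $\Pi$, let $\Pi'$ consist of two copies of $\Pi$. For each edge of $\Pi$ from $\ell$ to $\ell'$ labelled $\mathsf{pick}(f,b,g)$, add an edge labelled $\mathsf{pick}(f,\emptyset,g)$ from the first copy of $\ell$ to the second copy of $\ell'$. The program starts in the first copy and stops in the second. Thus $\Pi'$ accepts exactly the words on which $\Pi$ has an accepting run with a void step.

**Theorem 2.** *The following problems are Ackermann-hard for priority systems.*

1. *Given $S$ and a controller rule $\rho$, does adding $\rho$ leave $\mathit{AI}_k(S)$ unchanged for every $k$?*
2. *Given $S$, is the initial configuration a home state in every instance, that is, reachable from every reachable configuration?*

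*Proof.* Take a problem decidable in time $\mathrm{Ack}(p(n))$ and an input $x$. Let $T$ write $x$ on its tape and run the decision procedure. We can compute, primitive recursively, a number $d$ such that $T$ halts within $M=\mathrm{Ack}(d)$ cells. Let $\Pi=\Pi(d,d,T)$. By Lemma 5:

- if $T$ rejects, every accepting run of $\Pi$, on any word, has a void step;
- if $T$ accepts, $v_M$ is accepted by $\Pi$ but not by $\Pi'$.

For each problem we build an instance whose answer is positive if and only if $T$ rejects. This suffices, since the class of source problems is closed under complement.

(1) Let $S=S(\Pi')$. Let $\rho$ move the controller unconditionally from the first copy $\mathit{stop}_1$ of $\mathit{stop}$ to the second copy $\mathit{stop}_2$. The sets $\mathit{AI}_k$ determine $\mathit{Reach}$, and conversely. So the question is whether $\rho$ adds a reachable configuration.

Suppose $T$ rejects. By Lemma 6, a reachable configuration $(\mathit{stop}_1,u)$ comes from an accepting run of $\Pi$. This run has a void step. Switching to the second copy at that step reaches $(\mathit{stop}_2,u)$, so $\mathit{Reach}(S)$ is closed under $\rho$. If $T$ accepts, $(\mathit{done},\hat v_M)$ is reachable with $\rho$ and unreachable without it.

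(2) Extend $S(\Pi)$ with fresh controller states and rules for the locations and edges of $\Pi'$. Call these states the *second phase*. Add a state $\mathit{quit}$, in which every user may move to $q_0$, and from which the controller may move to $\mathit{load}$ if all users are in $q_0$. Finally, add unconditional controller rules:

- from $\mathit{done}$ to the start of $\Pi'$;
- from every state of the second phase to $\mathit{clean}$;
- from the stop of $\Pi'$ to $\mathit{quit}$;
- from every state of $S(\Pi)$, except $\mathit{clean}$ and $\mathit{done}$, to $\mathit{quit}$.

From $\mathit{quit}$, the initial configuration is always reachable. It remains to examine the reachable configurations whose controller is in $\mathit{clean}$, in $\mathit{done}$ or in the second phase. The input words $v$ stored in these configurations are exactly the words accepted by $\Pi$.

The only way out of this group of states is through the stop of $\Pi'$, and the second phase is always entered from $(\mathit{done},\hat v)$. So returning to the initial configuration requires that $\Pi'$ accept $v$. This condition is also sufficient, because the controller can always restart the second phase through $\mathit{clean}$. Hence the home state property holds if and only if $\Pi'$ accepts every word accepted by $\Pi$, that is, if and only if $T$ rejects. ∎

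*Remark.* It follows that the home state property of priority systems has no primitive recursive cut-off in the usual sense. Otherwise, checking all instances up to the cut-off would decide it in primitive recursive time. This contrasts with Lemma 2 for safety. ■

## 5 Clique Architectures

A *clique system* is defined like a priority system, except that the guard of a user rule applies to all other users. Section 2.1 carries over unchanged, and reachability is now invariant under permutations of the users. We show that Theorem 1 depends on the order, using the following result.

Let $V$ be a finite set with distinct source and target vertices. Consider a finite set of *capacity maps* $V\times V\to\{0,1,\infty\}$, none of which allows flow into the source or out of the target. A sequence of $n$ such maps defines a layered network on $V\times\{0,\dots,n\}$, with flows from the source in layer $0$ to the target in layer $n$. *If the values of these flows are bounded over all sequences, then they are at most $|V|^{536|V|^{12}}$* [12, Theorems 11 and 16].

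**Proposition 1.** *The window cut-off of a clique system is bounded by a primitive recursive function of its size.*

*Proof.* Let $(c,u)$ be an obstruction. Let $s_1,\dots,s_r$ be the states occurring in $u$, with multiplicities $m_1\le\dots\le m_r$. Fix $j$ and put $h=m_1+\dots+m_{j-1}$. We bound $m_j$ in terms of $h$.

Let $\gamma_i$ be a configuration with controller state $c$, with $m_l$ users in $s_l$ for each $l<j$, and with $i$ users in each of $s_j,\dots,s_r$. Then $\gamma_{m_j-1}$ is reachable, because $(c,u)$ is an obstruction. By Lemma 1, $\gamma_i$ is unreachable for $i\ge m_r$.

Call the controller and the first $h$ users the *core*, and group the other users into $i$ *teams* of $r-j+1$ users. Let $V$ consist of a source, a target, and the pairs $(\kappa,\theta)$ of a core state and a team state. Take the following capacity maps, in which unmentioned edges have capacity $0$.

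- One map gives capacity $\infty$ to the edge from the source to the initial pair.
- One map gives capacity $\infty$ to the edge from $(\kappa_f,(s_j,\dots,s_r))$ to the target, where $\kappa_f$ is the core state of the $\gamma_i$.
- For each step $\kappa\to\kappa'$ of the core alone, by a rule with guard $G$, one map gives capacity $\infty$ to $(\kappa,\theta)\to(\kappa',\theta)$ for all $\theta$ over $G$.
- For each step $(\kappa,\theta)\to(\kappa,\theta')$ of the core with one team, by a user rule with guard $G$, one map gives capacity $1$ to this edge and capacity $\infty$ to the loop at $(\kappa,\eta)$ for all $\eta$ over $G$.

An integral flow of value $i\ge1$ splits into $i$ paths, one for each team. At each inner layer these paths agree on the core, and between two inner layers at most one team moves, with its guard satisfied by everybody else. Up to idle steps, such flows are therefore exactly the runs that reach $\gamma_i$. By the integrality of maximum flows, the flow values are bounded, and their maximum is at least $m_j-1$. Hence
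$$m_j\le1+|V|^{536|V|^{12}},\qquad\text{where }|V|\le2+|C|\cdot|Q|^{h+|Q|}.$$
Applying this for $j=1,\dots,r$, with $r\le|Q|$, bounds $|u|$ primitive recursively. ∎

## 6 Conclusions and Future Work

For priority systems, the window method is complete at a finite width, and each regular safety property needs only small windows. Nevertheless, no primitive recursive construction captures all windows in one WS1S formula, as the trap invariant does for all traps. Choosing windows according to the property at hand avoids this cost. The same large obstructions make the home state problem Ackermann-hard.

Apart from finiteness, we have proved only lower bounds on the cut-off of priority systems, and we do not claim that the Ackermannian rate is exact. The lower bounds use universal guards, so they do not concern the broadcast-free systems for which windows were first defined. It would also be interesting to know whether the bound for cliques can be made elementary, and how fast the cut-off grows on tree architectures.
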